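# Heavy Tails Limit the Worst-Case Sparsity of Prototype Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Avidan, Lee and Sompolinsky found that prototype classification in trained networks is well described by a few centroid coordinates, that classes have radii of order one, and that the coordinates have power-law tails. We determine how much sparsity a bounded radius and a moment condition can guarantee. Consider $P$ classes, and a class of fixed radius $R\ge3$ whose standardized $\alpha$-th moments are bounded in every direction by a sufficiently large constant. For $\alpha\ge4$, we prove that $\Theta(P^{1/\alpha}\sqrt{\ln P})$ centroid coordinates, chosen once per class, are sufficient and in the worst case necessary to recover a label whose logit is nearly maximal on average. We also obtain the sharp dependence on the permitted error. The upper bound improves quadratically, up to logarithms, on the regression guarantee. The lower bound holds for every $\alpha>2$, every choice of centroids and every decoder. It comes from a class of accuracy near zero that shares its covariance with a Gaussian class of accuracy near one, and that looks like this Gaussian on every set of fewer coordinates. In contrast, $O(\ln P)$ coordinates suffice if the class is Gaussian or if arbitrary directions may replace the centroids.

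## 1 Introduction

A representation is easier to interpret when its decisions can be recovered from a few meaningful coordinates. For a prototype classifier [Snell et al., 2017], the natural coordinates are the projections onto the class centroids, since each one has a name. Avidan, Lee and Sompolinsky [2026], henceforth ALS, showed that the true centroid and about twenty rivals predict per-class accuracy in 36 vision, audio and language models. Their theory is Gaussian, and it accounts for the heavy tails of the data by inflating all class radii by one factor $\lambda$. This raises the question of how the number of coordinates must grow with the number of classes, and how much a better choice of rivals or a better decoder could save.

Several lines of work address related questions. Landmark selection predicts many outputs from a few, and its theory assumes that a good subset exists [Balasubramanian and Lebanon, 2012]. Compressed label prediction uses logarithmically many random mixtures of labels [Hsu et al., 2009]. De et al. [2026] and Nadimpalli [2026] approximate the supremum of a Gaussian process by a small shifted subprocess, the latter with optimal size. Closest to our setting are Du et al. [2020] and Lattimore et al. [2020], who count the noiseless queries needed to find a good action when the rewards are uniformly close to a low-dimensional linear model. A class of bounded radius need not have that form, because the radius controls only an average and heavy tails allow individual logits to deviate strongly. The best guarantee we can extract from earlier tools is $O(P^{2/\alpha})$ coordinates (Sec. 3), and we know of no earlier lower bound.

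We make three contributions.

**A class that hides its errors:** For every $\alpha>2$ and $R\ge3$, we construct classes with the same centroids, the same covariance, and any prescribed limiting accuracy. Every set of $P^{1/\alpha}\sqrt{\ln P}/200$ centroid coordinates has asymptotically the same Gaussian law in all of them. No global radius renormalization can then predict per-class accuracy (Sec. 4).

**A code of optimal length:** Selecting centroids first by residual variance and then by conditional information attains this length, up to constants, when all standardized projections have bounded moments of order $\alpha\ge4$. No assumption on the dimension or the centroid overlaps is needed (Theorem 5.1).

**The trade-off between length and error:** For $\alpha\ge4$, $R\ge3$ and a large enough moment constant, we determine the worst-case loss up to constants for all lengths $K\le P^{1-\delta}$ (Corollary 5.3). For $2<\alpha<4$ we still improve on $P^{2/\alpha}$, but our two bounds do not match.

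## 2 Setup and Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The letter $C$ denotes absolute constants, and $\Phi$ is the standard Gaussian CDF.

**Definition 2.1** (*prototype classification*). Let $\hat c_1,\dots,\hat c_P\in\mathbb R^N$ be unit centroids, with $P\ge2$. Fix a class $k$, rescaled so that its centroid has norm one. Its examples are $x=\hat c_k+\delta x$, where the residual has $\mathbb E\,\delta x=0$ and the radius $R>0$ is given by $R^2=\mathbb E|\delta x|^2$. The logits, predicted label and margin are
$$t_\mu=\hat c_\mu\cdot x,\qquad J=\arg\max_\mu t_\mu,\qquad \Delta=t_k-\max_{\mu\ne k}t_\mu ,$$
with a fixed rule for ties. The accuracy is $\mathrm{Acc}_k=\Pr(J=k)$. Following ALS, we set $g_\mu=\hat c_k\cdot\hat c_\mu$, $\sigma_\mu=\|\delta x\cdot\hat c_\mu\|_2/R$ and $\rho_\mu=\mathrm{Corr}(t_k,t_\mu)$.

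**Definition 2.2** (*tail condition*). For $\alpha>2$, a centered random vector $X$ is $(\alpha,\kappa)$-regular if $\|X\cdot\theta\|_\alpha\le\kappa\|X\cdot\theta\|_2$ for every $\theta$. A class is regular if its residual is.

Gaussian vectors are $(\alpha,\sqrt\alpha)$-regular. Our examples have $\kappa=\kappa_\alpha:=C_0\sqrt\alpha$, for an absolute constant $C_0$. A density that decays as $|s|^{-\nu}$ has moments of all orders $\alpha<\nu-1$. The fits of ALS give $\nu>3$ for all 36 models and $\nu>5$ for 29 of them. Those fits concern pooled rival projections, so they motivate Definition 2.2 without verifying it.

**Definition 2.3** (*prototype code*). A code of length $K\ge1$ is a set $S\subseteq[P]$ with $|S|\le K$, together with a measurable decoder $\hat J=f(t_S)\in[P]$, where $t_S=(t_\mu)_{\mu\in S}$. Its loss is
$$L=\mathbb E\,[\,t_J-t_{\hat J}\,].$$
Let $L_K$ be the infimum of $L$ over such codes. For given $\alpha,\kappa,R$, let $L_K^*(P)$ be the supremum of $L_K$ over all dimensions, all sets of $P$ centroids, and all $(\alpha,\kappa)$-regular classes of radius $R$.

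Both $S$ and $f$ may depend on the centroids, on $k$, and on the whole law of the class. The decoder may output a label outside $S$. The $K$-way classifiers of ALS are special cases.

The loss controls whether the code recognizes classification errors. If exactly one of $J$ and $\hat J$ equals $k$, then $t_J-t_{\hat J}\ge|\Delta|$. Hence, for every $\gamma>0$,
$$\Pr\big(\mathbf 1\{\hat J=k\}\ne\mathbf 1\{J=k\}\big)\le\Pr(|\Delta|<\gamma)+L/\gamma. \tag{1}$$

## 3 Second-Moment Baseline

We begin with what standard tools give. All proofs are in Appendix A.

**Proposition 3.1** (*baseline*). Consider a class of radius $R$.

1. Always, $L_K\le R$.
2. If the class is Gaussian, then $L_K\le 2R\sqrt{2\ln P/K}$.
3. If the class is $(\alpha,\kappa)$-regular, then $L_K\le2\kappa RP^{1/\alpha}/\sqrt K$.
4. If $K\ge\ln P$ arbitrary directions may replace the centroids in $S$, then loss $CR\sqrt{\ln P/K}$ is attainable with no tail condition.

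Parts 2 and 3 use greedy pivoting and linear regression, and part 4 uses random projections. A length polynomial in $P$ can therefore be necessary only when the class is non-Gaussian and the coordinates are also restricted to centroids.

## 4 Masked-Rival Model

In our model, each example is displaced toward one uniformly random rival. The displacements lie in dimension $d\approx P^{2/\alpha}$, which is low enough for $P$ of them to form a regular distribution. Independent Gaussian variability occupies a further $m\ll d$ dimensions and acts as a mask.

The mask is too weak to change the predicted label. However, it adds variance about $1/m$ to each logit, whereas the displacement adds about $1/d$ to a typical logit. Thus $K\approx m$ coordinates carry roughly $K^2/d$ nats about the rival, and $\ln P$ nats are needed to identify it. This suggests the threshold
$$K_P=\Big\lfloor \tfrac1{200}P^{1/\alpha}\sqrt{\ln P}\Big\rfloor .$$

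**Theorem 4.1** (*hidden errors*). Fix $\alpha>2$ and $R\ge3$, and let $P\to\infty$. There are $P$ unit centroids in dimension $(1+o(1))P^{2/\alpha}$, with pairwise overlaps $o(1)$, and for each class $k$ a family of residual laws indexed by $p\in[0,1]$, such that the following hold uniformly in $k$ and $p$.

1. Each law is $(\alpha,\kappa_\alpha)$-regular, has radius $R$, and satisfies $\max_{\mu\ne k}\sigma_\mu=o(\sigma_k)$. The covariance does not depend on $p$, and the law at $p=1$ is Gaussian.
2. $\mathrm{Acc}_k=p+o(1)$, and $|\Delta|\ge1/5$ with probability $1-o(1)$.
3. Uniformly over $|S|\le K_P$, the law of $t_S$ is within total variation $o(1)$ of its law at $p=1$. Any guess of $\mathbf 1\{J=k\}$ from $t_S$ is wrong with probability at least $\min(p,1-p)-o(1)$.
4. The accuracy against any set of $o(P)$ rivals is $1-o(1)$.

These classes have a radius of order one and a dominant true-centroid coordinate, as ALS observed in trained models. Their mean-field formula [ALS, Theorem 5.5], with the radius inflated by $\lambda$, is
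$$\mathrm{Acc}^{\rm th}_k(K,\lambda)=\mathbb E_{z\sim\mathcal N(0,1)}\prod_{\mu\in\mathcal R_K}\Phi\!\left(\frac{(\sigma_k-\rho_\mu\sigma_\mu)z+(1-g_\mu)/(\lambda R)}{\sigma_\mu\sqrt{1-\rho_\mu^2}}\right), \tag{2}$$
where $\mathcal R_K$ contains the $K$ rivals of largest $\sigma_\mu$. Fitting $\lambda$ to the true accuracies does not rescue it on our example.

**Corollary 4.2** (*limit of global renormalization*). In Theorem 4.1, one can assign a parameter $p_k\in\{0,1\}$ to each class so that
$$\inf_{K<P,\ \lambda>0}\ \frac1P\sum_k\big|\mathrm{Acc}_k-\mathrm{Acc}_k^{\rm th}(K,\lambda)\big|\ge\frac12-o(1).$$

## 5 Optimal Code Length

We now show that, for $\alpha\ge4$, no regular class can hide its errors from substantially more coordinates. The code is built in three steps.

1. Spend half of the budget greedily on logits of largest variance after regression on those already chosen.
2. Spend the rest on logits that are informative about $J$, conditionally on those already chosen.
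3. Output the label whose logit has the largest conditional mean.

**Theorem 5.1** (*upper bound*). Every $(\alpha,\kappa)$-regular class of radius $R$ satisfies, for all $K\ge1$,
$$L_K\le80\,\kappa R\left(\frac{P^{1/\alpha}\sqrt{\ln P}}{K}\right)^{\frac{\alpha-2}{2\alpha-2}}\qquad\text{if }\alpha\ge4,$$
$$L_K\le80\,\kappa R\left(\frac{P^{1/\alpha}(\ln P)^{1-2/\alpha}}{K^{3/2-2/\alpha}}\right)^{1/3}\qquad\text{if }2<\alpha<4.$$

The gain over Proposition 3.1 comes from multiplying two small quantities. After step 1, every logit has residual variance $O(R^2/K)$. After step 2, every logit carries only $O(\ln P/K)$ further nats about $J$. So learning $J$ barely moves the conditional mean of any fixed logit. The main step of the proof, Proposition A.3.3, extends this conclusion from a fixed logit to the maximum over all of them.

By Eq. (1), for fixed $\alpha\ge4$, $\kappa$ and $R$, a code of length $O(P^{1/\alpha}\sqrt{\ln P})$ recognizes the errors of any class with constant margin, up to any fixed failure probability. Theorem 4.1 is therefore optimal up to the constant in $K_P$. A direct sum of masked-rival models shows that the exponent of the loss is optimal as well.

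**Theorem 5.2** (*lower bound*). For each $\alpha>2$ there is $c_\alpha>0$ such that, for $\kappa\ge\kappa_\alpha$, $R\ge3$ and $1\le K\le c_\alpha P$,
$$L_K^*(P)\ge c_\alpha R\,\min\left\{1,\left(\frac{P^{1/\alpha}\sqrt{\ln(P/K)}}{K}\right)^{\frac{\alpha-2}{2\alpha-2}}\right\}.$$

Combining the two theorems with $L_K\le R$ gives the main result.

**Corollary 5.3** (*sharp trade-off*). Fix $\alpha\ge4$, $\kappa\ge\kappa_\alpha$ and $\delta\in(0,1)$. For $R\ge3$, all large $P$, and $1\le K\le P^{1-\delta}$,
$$L_K^*(P)\asymp R\,\min\left\{1,\left(\frac{P^{1/\alpha}\sqrt{\ln P}}{K}\right)^{\frac{\alpha-2}{2\alpha-2}}\right\},$$
with constants depending only on $\alpha,\kappa,\delta$. In particular, for each sufficiently small fixed $\eta>0$ and all large $P$, the least length that guarantees loss $\eta R$ is
$$K\asymp \eta^{-\frac{2\alpha-2}{\alpha-2}}\;P^{1/\alpha}\sqrt{\ln P}.$$

The table summarizes the worst-case length at a small fixed loss.

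| Residual | Coordinates | Length |
|---|---|---|
| Finite variance | Arbitrary directions | $O(\ln P)$ |
| Gaussian | Centroids | $O(\ln P)$ |
| Regular, $\alpha\ge4$ | Centroids | $\Theta(P^{1/\alpha}\sqrt{\ln P})$ |
| Regular, $2<\alpha<4$ | Centroids | $\Omega(P^{1/\alpha}\sqrt{\ln P})$ and $O(P^{2/(3\alpha-4)}\sqrt{\ln P})$ |

## 6 Discussion

In the worst case, heavy tails change the length of a prototype code from logarithmic to polynomial in the number of classes. Random directions keep the length logarithmic, so the difference is the cost of insisting that each coordinate be a named centroid. For $\alpha\ge4$, Corollary 5.3 determines the resulting length, and no other selection rule or decoder can reduce its order.

Our results do not contradict the measurements of ALS. The constants are not optimized and give no numerical prediction at $P=1000$. The results show that the success of the mean-field formula depends on some property of trained networks beyond a bounded radius, true-centroid dominance and moment bounds. Part 3 of Theorem 4.1 concerns individual examples. It leaves room for estimating average accuracy from the far tails of single coordinates, at probabilities of order $1/P$.

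The upper bound needs moment control outside the centroid directions. To see this, take orthonormal $e_0,\dots,e_P$, centroids $\hat c_\mu=(e_0+e_\mu)/\sqrt2$, and $\delta x=ze_0\pm2e_T$, where $z$ is standard Gaussian and the sign and $T\in[P]$ are uniform, all independent. Every standardized centroid projection is sub-Gaussian. Yet $T$ wins by a constant margin half of the time, and the logits in $S$ cannot locate it when $T\notin S$. The loss stays bounded below for all $K\le P/2$. Measuring tails in other directions would thus be an informative experiment.

We leave open the exact exponent for $2<\alpha<4$. We also do not treat the cost of learning the decoder from samples, or codes that choose their coordinates separately for each example.

## A Theoretical Proofs

### A.1 Second-moment baseline

Let $\Sigma$ be the covariance of $\delta x$, so that $\operatorname{tr}\Sigma=R^2$. Put $Z=\Sigma^{-1/2}\delta x$, with the inverse taken on the range of $\Sigma$, and put $a_\mu=\Sigma^{1/2}\hat c_\mu$. Then $t_\mu=g_\mu+Z\cdot a_\mu$. For a regular class, $\|Z\cdot\theta\|_\alpha\le\kappa|\theta|$ for all $\theta$.

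The next lemma is the usual volume argument for greedy selection, as in DeVore et al. [2013].

**Lemma A.1.1** (*pivots*). For each integer $\ell\ge1$ there is a set $S_0$ of at most $\ell-1$ indices with the following property. If $\Pi$ is the orthogonal projection onto the complement of $\operatorname{span}(a_\mu)_{\mu\in S_0}$ and $b_\mu=\Pi a_\mu$, then $|b_\mu|\le R/\sqrt\ell$ for all $\mu$.

*Proof.* Choose $\ell$ of the vectors $a_\mu$ successively, each as far as possible from the span of its predecessors. Let $d_1\ge\dots\ge d_\ell$ be these distances, and let $S_0$ index the first $\ell-1$ choices. Then $\max_\mu|b_\mu|=d_\ell$, and we may assume $d_\ell>0$.

Factor the matrix of the $\ell$ chosen centroids as $QU$, where $Q$ has orthonormal columns and $U$ is square. Hadamard's inequality gives $|\det U|\le1$. By the AM–GM inequality,
$$d_\ell^{2\ell}\le\prod_i d_i^2=(\det U)^2\det(Q^\top\Sigma Q)\le(R^2/\ell)^\ell.\qquad\square$$

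Note that $t_\mu-Z\cdot b_\mu$ is an affine function of $t_{S_0}$.

*Proof of Proposition 3.1.* For part 1, output $k$. Since $\mathbb Et_k=1$ and $t_J\le1+|\delta x|$, the loss is at most $R$.

For parts 2 and 3, take $\ell=K+1$ and output the maximizer of $t_\mu-Z\cdot b_\mu$. The loss is at most $\mathbb E\max_\mu Z\cdot b_\mu+\mathbb E\max_\mu(-Z\cdot b_\mu)$. For a Gaussian class, each term is at most $R\sqrt{2\ln P/K}$. For a regular class, each is at most $(\sum_\mu\|Z\cdot b_\mu\|_\alpha^\alpha)^{1/\alpha}\le\kappa RP^{1/\alpha}/\sqrt K$.

For part 4, draw independent standard Gaussian directions $z_i$, and estimate $t_\mu$ by $g_\mu+K^{-1}\sum_i(z_i\cdot\delta x)(z_i\cdot\hat c_\mu)$. Given $\delta x$, the estimate is unbiased and the summands have sub-exponential norm at most $C|\delta x|$. By Bernstein's inequality, the expected maximal error is at most $C|\delta x|\sqrt{\ln P/K}$. Average over $\delta x$, and fix directions that do at least as well as the average. $\square$

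### A.2 Masked-rival model

We use three standard facts. Let $\Gamma$ be an $a\times b$ standard Gaussian matrix with $a\ge b$.

- **(G1)** With probability at least $1-2e^{-t^2/2}$, all singular values of $\Gamma$ are within $\sqrt b+t$ of $\sqrt a$ [Davidson and Szarek, 2001].
- **(G2)** A function of $\Gamma$ that is 1-Lipschitz in Frobenius norm exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The same bound holds for the probability of lying at distance at least $t$ from a set of measure at least $1/2$ [Ledoux, 2001].
- **(G3)** For $\alpha\ge2$, $\mathbb E\|\Gamma\|_{\ell_2\to\ell_\alpha}\le\sqrt b+\sqrt\alpha\,a^{1/\alpha}$ [Gordon, 1985].

The dimension $n^{2/\alpha}$ below is that of Euclidean sections of $\ell_\alpha^n$ [Figiel et al., 1977]. Hiding a winner among nearly orthogonal vectors follows Du et al. [2020]. Step 4 is a soft-covering argument [Wyner, 1975], made uniform over subsets as in Goldfeld et al. [2016].

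**Lemma A.2.1** (*one block*). Fix $\alpha>2$ and let $n\to\infty$. There are unit vectors $\hat c_1,\dots,\hat c_n$ in dimension $(1+o(1))n^{2/\alpha}$, a uniform index $T\in[n]$, and a centered random vector $W$, with the following properties. Here $W^\circ$ is the centered Gaussian vector with the covariance of $W$.

- **(a)** $\mathbb E|W|^2=3$, and $W$ is $(\alpha,C\sqrt\alpha)$-regular. Its covariance has operator norm $O(n^{-1/\alpha})$. Also, $\max_{i\ne j}|\hat c_i\cdot\hat c_j|=o(1)$.
- **(b)** $\max_i\big|W\cdot\hat c_i-2^{-1/2}\mathbf 1\{i=T\}\big|\to0$ in probability.
- **(c)** Let $H$ be either $\{1,\dots,\lfloor n/2\rfloor\}$ or its complement. Uniformly over $|S|\le K_n$, the law of $(W\cdot\hat c_i)_{i\in S}$ given $T\in H$ is within total variation $o(1)$ of the law of $(W^\circ\cdot\hat c_i)_{i\in S}$.

*Proof.* Set
$$\ell=K_n,\qquad m=256\ell,\qquad d=\lceil n^{2/\alpha}\rceil,\qquad\varepsilon=(d/n)^{1/4}=o(1).$$
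Draw independent $u_i\sim\mathcal N(0,I_m/m)$ and $v_i\sim\mathcal N(0,I_d/d)$ for $i\le n$, and let $\hat c_i$ be the normalization of $(u_i,v_i)$. Each property below holds with probability $1-o(1)$ over this draw. We fix a draw that has all of them.

*Step 1: moments and logits.* Since $m,d\gg\ln n$, we have $u_i\cdot u_j=\delta_{ij}+o(1)$ and $v_i\cdot v_j=\delta_{ij}+o(1)$, uniformly in $i,j$. The mean $\bar v=n^{-1}\sum_iv_i$ satisfies $|\bar v|^2\le2/n$. By (G1), $\hat\Sigma=n^{-1}\sum_iv_iv_i^\top$ satisfies $\|d\hat\Sigma-I_d\|_{\rm op}=O(\varepsilon^2)$. By (G2) and (G3),
$$\Big(\frac1n\sum_i|v_i\cdot\theta|^\alpha\Big)^{1/\alpha}\le4\sqrt\alpha\,\frac{|\theta|}{\sqrt d}\qquad\text{for all }\theta. \tag{3}$$

A rare correction makes the first two moments exact. Define
$$h=-\frac{1-\varepsilon}{\varepsilon}\bar v,\qquad \Sigma'=\frac{I_d/d-(1-\varepsilon)\hat\Sigma}{\varepsilon}-hh^\top .$$
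Then $|h|^2\le2\varepsilon^2/d$ and $\|d\Sigma'-I_d\|_{\rm op}=O(\varepsilon)$, so $\Sigma'$ is positive definite. Using a coin independent of $T$, let $X=v_T$ with probability $1-\varepsilon$, and otherwise draw $X$ independently from $\mathcal N(h,\Sigma')$. Then $\mathbb EX=0$ and $\mathbb EXX^\top=I_d/d$. By (3), $X$ is $(\alpha,C\sqrt\alpha)$-regular.

With independent $\xi\sim\mathcal N(0,I_m/m)$ and $\zeta\sim\mathcal N(0,I_d/d)$, set
$$W=(\xi,\;X+\zeta).$$
Its covariance is $\operatorname{diag}(I_m/m,\,2I_d/d)$. A sum of two independent $(\alpha,\kappa)$-regular vectors is $(\alpha,\sqrt2\kappa)$-regular, which gives (a). The Gaussian terms $\xi\cdot u_i+\zeta\cdot v_i$ have variance $O(n^{-1/\alpha})$, so their largest absolute value tends to zero in probability. This gives (b).

*Step 2: the mask is nearly full rank on every subset.* It suffices to prove (c) for $|S|=\ell$. Let $U$ and $V$ be the matrices with columns $(u_i)_{i\in S}$ and $(v_i)_{i\in S}$. We claim that, for every such $S$, at most $j_0=\frac14\ln n$ singular values of $U$ are below $1/4$.

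By (G1), the $m\times\ell$ matrices with least singular value at least $\sqrt m/2$ have Gaussian measure at least $1/2$. If the claim fails for $S$, Mirsky's inequality for singular values puts $\sqrt m\,U$ at Frobenius distance at least $\sqrt{j_0m}/4$ from this set. By (G2), this has probability at most $e^{-j_0m/32}=n^{-2\ell}$. A union bound over at most $n^\ell$ sets proves the claim.

*Step 3: every subset has a small signal-to-noise ratio.* Put
$$A=U^\top U/m,\qquad B=V^\top V/d,\qquad \Lambda=A+B.$$
The matrix $\Lambda$ is almost surely invertible. Let $Q$ project onto the eigenvectors of $A$ with eigenvalue below $1/(16m)$. By Step 2, $Q$ has rank at most $j_0$. Also, $\Lambda'=\Lambda+Q/(16m)\succeq I_\ell/(16m)$.

The matrix $B^{1/2}(\Lambda^{-1}-\Lambda'^{-1})B^{1/2}$ has rank at most $j_0$. It lies between $0$ and $I_\ell$, because $B\preceq\Lambda\preceq\Lambda'$. Since $\operatorname{tr}B\le2\ell/d$,
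$$\operatorname{tr}(\Lambda^{-1}B)\le j_0+16m\operatorname{tr}B\le j_0+\frac{8192\,\ell^2}{d}\le\frac12\ln n .$$
Consequently, for every $S$,
$$\det(I_\ell+\Lambda^{-1}B)\le\sqrt n. \tag{4}$$

*Step 4: the mixture looks Gaussian.* Rescaling coordinates preserves total variation, so we work with $y=(W\cdot(u_i,v_i))_{i\in S}$. When $X=v_j$, the vector $y$ has the density $\varphi_j$ of $\mathcal N(V^\top v_j,\Lambda)$. The corresponding vector for $W^\circ$ has the density $\varphi$ of $\mathcal N(0,\Lambda+B)$.

Fix $S$ and $H$. Condition only on $(U,V)$, at a value satisfying (4). The densities $\varphi_j$, for $j\in H\setminus S$, are then independent and identically distributed with mean $\varphi$. Their number $n'$ is at least $n/4$. Moreover,
$$\mathbb E\int\frac{\varphi_j^2}{\varphi}=\det(I_\ell+\Lambda^{-1}B)\le\sqrt n .$$
To check the identity, change coordinates so that $\Lambda=I_\ell$ and $B$ is diagonal. Write $\phi_s$ for the density of $\mathcal N(0,s)$. A diagonal entry $b$ then contributes the factor $(2\sqrt\pi)^{-1}\int\phi_{b+1/2}/\phi_{b+1}=1+b$.

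Let $f=\int\big|\frac1{n'}\sum_{j\in H\setminus S}\varphi_j-\varphi\big|$. By Cauchy–Schwarz and independence, $\mathbb Ef\le(\sqrt n/n')^{1/2}\le2n^{-1/4}$. Changing one $v_j$ changes $f$ by at most $2/n'$. McDiarmid's inequality therefore gives
$$\Pr(f>3n^{-1/4})\le e^{-\sqrt n/8}.$$
There are at most $2n^\ell$ pairs $(S,H)$, and $\ell\ln n=o(\sqrt n)$ because $\alpha>2$. Hence, with probability $1-o(1)$, every pair satisfying (4) has $f\le3n^{-1/4}$. By Step 3, this covers all pairs. The indices in $H\cap S$ and the correction in Step 1 add only $O(\ell/n+\varepsilon)$ to the total variation. This proves (c). $\square$

*Proof of Theorem 4.1.* Apply Lemma A.2.1 with $n=P$. Toss an independent coin, and let $W_p=W^\circ$ with probability $p$ and $W_p=W$ otherwise. For class $k$, set
$$\delta x=bW_p+\frac{z}{\ln P}\hat c_k,\qquad 3b^2+\frac1{\ln^2P}=R^2,$$
where $z$ is an independent standard Gaussian. A mixture of regular laws with a common covariance is regular with the same constant. We also have $R^2\sigma_k^2\ge\ln^{-2}P$, while (a) gives $R^2\sigma_\mu^2=o(\ln^{-2}P)$ for $\mu\ne k$. This proves part 1.

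With probability $1-o(1)$, simultaneously for all $\mu$,
$$t_\mu=\mathbf 1\{\mu=k\}+o(1)\quad\text{in the Gaussian branch},$$
$$t_\mu=\mathbf 1\{\mu=k\}+\tfrac{R}{\sqrt6}\mathbf 1\{\mu=T\}+o(1)\quad\text{in the other branch}.$$
Since $R/\sqrt6>1.22$ and $T$ is uniform, parts 2 and 4 follow.

By (c), the laws of $t_S$ in the two branches are within total variation $o(1)$. Thus any guess of the coin from $t_S$ fails with probability at least $\min(p,1-p)-o(1)$. The coin agrees with $\mathbf 1\{J=k\}$ with probability $1-o(1)$, which proves part 3. $\square$

*Proof of Corollary 4.2.* The predictions (2) depend only on the centroids and covariances, and hence not on the $p_k$. Choose the $p_k$ to be independent fair bits. For fixed $(K,\lambda)$, the average $P^{-1}\sum_k|p_k-\mathrm{Acc}^{\rm th}_k|$ has mean $1/2$. By Hoeffding's inequality, it falls below $1/2-P^{-1/4}$ with probability at most $e^{-2\sqrt P}$.

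For fixed $K$, every prediction is nonincreasing in $\lambda$. The mean absolute difference between the prediction vectors at two values of $\lambda$ therefore equals the absolute difference of their means. So $\lceil P^{1/4}\rceil$ values of $\lambda$ approximate all the others within $P^{-1/4}$. Take a union bound over these values and over $K$, and use $\mathrm{Acc}_k=p_k+o(1)$. $\square$

### A.3 Upper bound

Bounding a loss through information about the maximizer is due to Russo and Van Roy [2016]. We need a form of this idea that uses only finite moments.

**Lemma A.3.1** (*information and conditional means*). Let $Y$ have a finite $\alpha$-th moment, let $J$ take finitely many values, and let $O$ be a random vector with $I(J;Y\mid O)\le\iota$. If $r\ge2$ and $1/q=1/r+1/\alpha$, then
$$\big\|\mathbb E[Y\mid J,O]-\mathbb E[Y\mid O]\big\|_q\le3\,\|Y\|_\alpha\,\iota^{1/r}.$$

*Proof.* Let $\pi_1$ and $\pi_0$ be the conditional laws of $Y$ given $(J,O)$ and given $O$. Set $\mathcal H^2=\int(\sqrt{d\pi_1}-\sqrt{d\pi_0})^2$. We have $\mathcal H^2\le\min\{2,\mathrm{KL}(\pi_1\|\pi_0)\}$. Hence $\mathbb E\mathcal H^2\le\iota$ and $\|\mathcal H\|_r\le\sqrt2\,\iota^{1/r}$. By Cauchy–Schwarz,
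$$\Big|\int y\,(d\pi_1-d\pi_0)\Big|\le \mathcal H\,\Big(\mathbb E[Y^2\mid J,O]^{1/2}+\mathbb E[Y^2\mid O]^{1/2}\Big).$$
By Jensen's inequality, the last factor has $L^\alpha$ norm at most $2\|Y\|_\alpha$. Hölder's inequality finishes the proof. $\square$

The next lemma is an optimal-design argument in the sense of Kiefer [1974]. Lattimore et al. [2020] use the determinant criterion for a related purpose. We use the trace of the square root, which gives one design valid at all spectral scales.

**Lemma A.3.2** (*one design for all scales*). Let $b_\mu=D\hat c_\mu$ with $\|D\|_F\le1$, and let $\omega_0>0$. There is a probability vector $w$ on $[P]$ such that $B=(\sum_\mu w_\mu b_\mu b_\mu^\top)^{1/2}$ has the following property. If $\omega\ge\omega_0$ and $\Pi$ is a spectral projection of $B$ onto eigenvalues at most $\omega$, then $|\Pi b_\mu|^2\le2\omega$ for every $\mu$.

*Proof.* Choose $w$ to maximize $\operatorname{tr}(B^2+\omega_0^2I)^{1/2}$. Differentiating toward the point mass at $\mu$ gives
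$$b_\mu^\top(B^2+\omega_0^2I)^{-1/2}b_\mu\le\operatorname{tr}\big[B^2(B^2+\omega_0^2I)^{-1/2}\big]\le\operatorname{tr}B .$$
Let $E$ be the matrix with columns $\sqrt{w_\mu}\,\hat c_\mu$. Then $\operatorname{tr}B$ is the nuclear norm of $DE$, which is at most $\|D\|_F\|E\|_F\le1$. The left side is at least $|\Pi b_\mu|^2/(2\omega)$. $\square$

**Proposition A.3.3** (*maximal inequality*). Let $b_\mu=D\hat c_\mu$ with $\|D\|_F\le1$. Let $\alpha>2$, $\vartheta\in[0,1]$ and $\beta>0$, and define $q$ by
$$1-\frac1q=\frac{1-\vartheta}2+\frac\vartheta\alpha. \tag{5}$$
Suppose that a random vector $M$ satisfies $\|M\cdot\theta\|_\alpha\le|\theta|$ for all $\theta$, and $\|M\cdot b_\mu\|_q\le\beta$ for all $\mu$. Then
$$\mathbb E\max_\mu|M\cdot b_\mu|\le23\,\big(\beta P^{1/\alpha}\big)^{1/(2+\vartheta)} .$$

*Proof.* Define $x_0>0$ by $x_0^{2+\vartheta}=\beta P^{-(1+\vartheta)/\alpha}$. Then
$$P^{1/\alpha}x_0=(\beta/x_0)^{1/(1+\vartheta)}=\big(\beta P^{1/\alpha}\big)^{1/(2+\vartheta)}. \tag{6}$$
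Set $x_s=2^{s/2}x_0$ and $\omega_s=x_s^2/2$, and take $w$ and $B$ from Lemma A.3.2. Let $\Pi_0$ be the spectral projection of $B$ onto $[0,\omega_0]$. For $s\ge1$, let $\Pi_s$ be the one onto $(\omega_s/2,\omega_s]$. These projections sum to the identity, and $|\Pi_sb_\mu|\le x_s$ for all $s$ and $\mu$.

For the lowest band, the moment bound gives
$$\mathbb E\max_\mu|M\cdot\Pi_0b_\mu|\le P^{1/\alpha}x_0. \tag{7}$$

Now fix $s\ge1$. Draw an index $i\sim w$ independently of $M$, and put $F=M\cdot\Pi_sb_i$. Then $\|F\|_\alpha\le x_s$ and $\|M\cdot b_i\|_q\le\beta$. Since $\Pi_s$ commutes with $B$,
$$\|F\|_2^2=\mathbb E\big[M^\top B^2\Pi_sM\big]=\mathbb E\big[(M\cdot b_i)F\big]\le\beta\,\|F\|_2^{1-\vartheta}\,x_s^{\vartheta},$$
where the inequality is Hölder's with the exponents in (5). Thus $\|F\|_2\le x_s(\beta/x_s)^{1/(1+\vartheta)}$.

The eigenvalues of $B$ in this band exceed $\omega_s/2=x_s^2/4$. The first equality above therefore also gives $\mathbb E|\Pi_sM|\le4\|F\|_2/x_s^2$. It follows that
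$$\mathbb E\max_\mu|M\cdot\Pi_sb_\mu|\le x_s\,\mathbb E|\Pi_sM|\le4\Big(\frac\beta{x_s}\Big)^{\frac1{1+\vartheta}}\le4\cdot2^{-s/4}\Big(\frac\beta{x_0}\Big)^{\frac1{1+\vartheta}}.$$
Sum over $s\ge1$, using $4\sum_{s\ge1}2^{-s/4}<22$. Adding (7) and applying (6) proves the claim. $\square$

*Proof of Theorem 5.1.* Let $\ell=\lfloor K/2\rfloor+1$, and take $S_0$, $\Pi$ and $b_\mu$ from Lemma A.1.1. Thus $b_\mu=D\hat c_\mu$ with $D=\Pi\Sigma^{1/2}$, and $\|D\|_F\le R$.

We enlarge $S_0$ by the entropy argument known as pinning [Montanari, 2008; Raghavendra and Tan, 2012]. Start from $S=S_0$, and add an index $\mu$ whenever $I(J;t_\mu\mid t_S)>\ln P/\ell$. Each addition lowers the conditional entropy of $J$ by more than $\ln P/\ell$, so there are at most $\ell-1$ additions. The final set has $|S|\le2(\ell-1)\le K$. Since $t_\mu-Z\cdot b_\mu$ is a function of $t_S$,
$$I(J;\,Z\cdot b_\mu\mid t_S)\le\ln P/\ell\qquad\text{for all }\mu. \tag{8}$$

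Let $\tau_\mu=\mathbb E[t_\mu\mid t_S]$ and $\hat J=\arg\max_\mu\tau_\mu$. Define
$$M=\mathbb E[Z\mid J,t_S]-\mathbb E[Z\mid t_S].$$
For $\mu\in S_0$ we have $M\cdot a_\mu=0$, so $M\cdot a_\mu=M\cdot b_\mu$ for every $\mu$. Also, $\mathbb Et_{\hat J}=\mathbb E\tau_{\hat J}\ge\mathbb E\tau_J$. Hence
$$L\le\mathbb E[t_J-\tau_J]=\mathbb E[M\cdot a_J]\le\mathbb E\max_\mu|M\cdot b_\mu|. \tag{9}$$

Choose
$$(r,\vartheta)=\Big(2,\frac2{\alpha-2}\Big)\ \text{ if }\alpha\ge4,\qquad (r,\vartheta)=\Big(\frac\alpha{\alpha-2},1\Big)\ \text{ if }2<\alpha<4 .$$
In both cases $r\ge2$ and $\vartheta\le1$, and $1/q=1/r+1/\alpha$ satisfies (5). Jensen's inequality gives $\|M\cdot\theta\|_\alpha\le2\kappa|\theta|$. Lemma A.3.1 and (8) give
$$\|M\cdot b_\mu\|_q\le\frac{3\kappa R}{\sqrt\ell}\Big(\frac{\ln P}\ell\Big)^{1/r}.$$
Since $\ell\ge K/2$, Proposition A.3.3 applies to $M/(2\kappa)$ and $D/R$ with $\beta=3K^{-1/2}(\ln P/K)^{1/r}$. By (9),
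$$L\le46\,\kappa R\left(\frac{3P^{1/\alpha}(\ln P)^{1/r}}{K^{1/2+1/r}}\right)^{1/(2+\vartheta)} .$$
Substituting $(r,\vartheta)$ and using $46\sqrt3<80$ gives both bounds. $\square$

### A.4 Lower bound

We place $G$ copies of the block in orthogonal subspaces and activate one per example. Activation is rare, so the active block can be amplified by $G^{1/\alpha}$ without losing regularity.

**Lemma A.4.1** (*direct sum*). For each $\alpha>2$ there is $n_0$ such that the following holds. If $n\ge n_0$, $G\ge1$, $Gn\le P-1$ and $2K\le GK_n$, then for each $R\ge3$ some $(\alpha,\kappa_\alpha)$-regular class of radius $R$ has $L_K\ge cRG^{1/\alpha-1/2}$. Here $c>0$ is absolute.

*Proof.* Take $G$ orthogonal copies of the centroids in Lemma A.2.1, labeled $(j,i)\in[G]\times[n]$. Let the remaining centroids, including $\hat c_k$, be orthonormal and orthogonal to all blocks.

Draw a uniform block $j_*$. Set $Y_{j_*}=G^{1/\alpha}W$, and let the other $Y_j$ be independent copies of $W^\circ$. The vector $Y=(Y_1,\dots,Y_G)$ is centered. Its covariance is block diagonal, with each block equal to $\chi\operatorname{Cov}(W)$, where
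$$\chi=1-G^{-1}+G^{2/\alpha-1}\in[1,2].$$
Separating the active block from the others gives
$$\|Y\cdot\theta\|_\alpha\le\Big(\sum_j\|W\cdot\theta_j\|_\alpha^\alpha\Big)^{1/\alpha}+\sqrt\alpha\Big(\sum_j\|W\cdot\theta_j\|_2^2\Big)^{1/2}\le C\sqrt\alpha\,\|Y\cdot\theta\|_2 .$$

Set $\delta x=z\hat c_k+bY$, where $z$ is an independent standard Gaussian and $3G\chi b^2=R^2-1$. This class has radius $R$, and it is $(\alpha,\kappa_\alpha)$-regular once $C_0$ is large enough. Also, $b\ge R/(3\sqrt G)$.

Put $h=bG^{1/\alpha}/\sqrt2$. Let $\mathcal E$ be the event that the logit of $(j_*,T)$ is at least $3h/4$ and all other rival logits are at most $h/4$. In the active block, this has probability $1-o(1)$ by property (b). In the other blocks, the expected largest absolute logit, divided by $h$, is
$$O\big(G^{-1/\alpha}n^{-1/(2\alpha)}\sqrt{\ln(Gn)}\big).$$
This tends to zero as $n\to\infty$, uniformly in $G$. Hence $\Pr(\mathcal E)=1-o(1)$.

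Now fix any code of length $K$. At least half of the blocks contain at most $2K/G\le K_n$ indices of $S$. Condition on $j_*$ being a given such block, on $z$, and on the inactive blocks. By property (c), the observed logits identify the half of $[n]$ containing $T$ with probability at most $1/2+o(1)$. The same bound therefore holds for the probability that $\hat J=(j_*,T)$. Thus
$$\Pr\big(\mathcal E,\ z\le-1,\ \hat J\ne(j_*,T)\big)\ge\tfrac14\Phi(-1)-o(1).$$
On this event $t_k\le0$, so $t_J-t_{\hat J}\ge h/2$. Since $t_J-t_{\hat J}$ is always nonnegative, the lemma follows. $\square$

*Proof of Theorem 5.2.* Let $Q=P/K\ge1/c_\alpha$, and define
$$x=\frac K{P^{1/\alpha}\sqrt{\ln Q}},\qquad G=\Big\lceil(1600x)^{\frac\alpha{\alpha-1}}\Big\rceil,\qquad n=\Big\lfloor\frac{P-1}G\Big\rfloor .$$
We have $x^{\alpha/(\alpha-1)}\le KQ^{-1/(\alpha-1)}$. For small enough $c_\alpha$, it follows that $G\le K$ and
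$$n\ge P/(2G)\ge Q/2\ge\max(n_0,\sqrt Q).$$
We may also assume $K_n\ge n^{1/\alpha}\sqrt{\ln n}/400$. Then
$$GK_n\ge\tfrac1{800}\,G^{1-1/\alpha}P^{1/\alpha}\sqrt{\ln Q}\ge2K,$$
so Lemma A.4.1 applies. Since $G\le2\max\{1,(1600x)^{\alpha/(\alpha-1)}\}$, it gives
$$L_K^*(P)\ge cRG^{-\frac{\alpha-2}{2\alpha}}\ge c_\alpha R\min\Big\{1,\;x^{-\frac{\alpha-2}{2\alpha-2}}\Big\}.\qquad\square$$
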